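# Concept Subspaces Can Be Learned from Fewer Tasks than Dimensions: Sharp Limits under Near-Block-Diagonal Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the concept-subspace model of in-context learning, Gaussian tasks lie in an $r$-dimensional subspace of $\mathbb R^d$, and the input covariance couples this subspace to its complement with strength at most $\rho$. Tang et al. show that $T\ge r$ tasks identify the subspace. We determine how far this requirement can be lowered. Suppose that $d\ge2r$ and that the concept block of the covariance has at most $m\le r/2$ eigenvalues in any half-open interval of length $\Delta$. Given the covariance and the task-conditioned first moments, for $m\le T<r$, the minimax operator-norm error at failure probability $\delta\le1/8$ is, up to universal constants,

$$
\min\Big\{1,\ \frac{\rho}{\Delta}\,\frac{m}{T-m+1}\Big(\frac{r}{m\delta}\Big)^{1/(T-m+1)}\Big\}.
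$$

For $T<m$ the error is of constant order. The lower bound holds for every estimator, however many demonstrations each task has. The upper bound is attained by an explicit spectral estimator that needs no gap between the concept and nuisance spectra. In contrast, the classical Krylov construction can fail at coupling exponentially small in $r/T$. We also obtain the minimax rate with noisy labels and an unknown, well-conditioned covariance, when $\Delta\le m/r$, $2m+\log(r/m)\le T<r$, and each task has at least a constant multiple of $d$ demonstrations.

## 1 Introduction

Tang, Jiang, Karray and Hu [1] model structured in-context learning (ICL) by linear tasks $w=U\beta$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns and inputs have covariance $\Lambda$. Their theory has two parts. The first controls off-subspace leakage when $\Lambda$ is nearly block diagonal with respect to $U$, with coupling at most $\rho$. The second shows that $T\ge r$ tasks identify $\operatorname{span}(U)$ when $\Lambda$ is known.

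The second part does not use the assumption of the first, and it appears to be optimal, since fewer than $r$ tasks cannot span the subspace. However, small coupling says that $\operatorname{span}(U)$ is almost invariant under $\Lambda$. The inputs therefore carry information about concept directions that no observed task has used. This leads to our question: *how many tasks are needed to learn a concept subspace whose coupling to the nuisance directions is at most $\rho$?*

We answer it with matching upper and lower bounds. As an example, let $d\ge2r$ and let the eigenvalues of $U^\top\Lambda U$ be at least $1/r$ apart. For every $1\le T<r$, the minimax error from population moments, at constant confidence, is then of order

$$
\min\{1,\ \rho\,r^{1+1/T}/T\}.
$$

One task gives vanishing error exactly when $\rho\ll r^{-2}$, and two tasks do so exactly when $\rho\ll r^{-3/2}$. Beyond $\log r$ tasks, the error is of order $\min\{1,\rho r/T\}$. At constant coupling, a sufficiently small error requires a constant fraction of the $r$ tasks used in [1].

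We make three contributions. First, we prove a lower bound for all estimators, by constructing concept subspaces that have the same covariance blocks and generate the same tasks. Second, we match this bound in every parameter, including the failure probability, with an explicit estimator. Third, we give the minimax rate for finite noisy prompts of length at least a constant multiple of $d$, under the conditions of Theorem 2. All results concern the linear statistical model. We make no claim about trained transformers.

## 2 Related Work

**Shared representations.** Subspace estimation from several regression tasks was analyzed by Tripuraneni et al. [2] and Niu et al. [3]. Cai et al. [4] recently obtained sharp rates for general task geometry. These rates depend on the $r$-th eigenvalue of the empirical task covariance. That eigenvalue is zero when $T<r$, so these results, like Proposition 1 of [1], give no guarantee in our regime.

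**Envelopes and Krylov methods.** At $\rho=0$, the model is a predictor envelope model. It is classical that the envelope is the Krylov space generated by the regression coefficients, and that partial least squares estimates it [5, 6]. Exact identification at $\rho=0$ is therefore not new. Perturbation bounds for this estimator involve Krylov condition numbers [7, 8]. Random block Krylov spaces are studied in [9–12], with conditioning bounds exponential in the depth, which here is $r/T$. We borrow the use of higher-order eigenvalue gaps from that literature. Proposition 1 below shows that the Krylov estimator is indeed exponentially sensitive to coupling, while Theorem 1 shows that the estimation problem is only polynomially sensitive.

**Controllability and random matrices.** Our stability parameter is a quantitative Hautus test [13], namely Eising's distance to uncontrollability [14] restricted to real shifts. Such resolvent conditions are known to imply observability of conservative systems [15]. The exponent $T-m+1$ is familiar from the smallest singular value of a $T\times m$ random matrix [16]. Our small-ball proof uses the random test vector of Sankar, Spielman and Teng [17].

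To our knowledge, none of this work determines the minimax error for an approximately invariant subspace observed through fewer tasks than its dimension.

## 3 Concept-Subspace Identification from Few Tasks

### 3.1 Problem Formalization

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,K,K_0,K_1$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. The loss is $\operatorname{dist}(\widehat U,U)=\|\widehat U\widehat U^\top-UU^\top\|$.

As in [1], the tasks are $w_t=U\beta_t$ with independent $\beta_t\sim\mathcal N(0,I_r)$, and inputs are drawn from $\mathcal N(0,\Lambda)$ with $\Lambda\succ0$. Let $U_\perp$ be an orthonormal complement of $U$, and put

$$
B=[\beta_1,\dots,\beta_T],\qquad W=UB,\qquad \Lambda_{11}=U^\top\Lambda U,\qquad \Lambda_{12}=U^\top\Lambda U_\perp .
$$

**Assumption 1 (Coupling and spectral spread).** Fix $d\ge2r$, an integer $1\le m\le r/2$, and numbers $\Delta>0$ and $\rho\ge0$. The class $\mathcal C$ consists of all pairs $(\Lambda,U)$ such that

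1. $\|\Lambda_{12}\|\le\rho$;
2. every interval $[a,a+\Delta)$ contains at most $m$ eigenvalues of $\Lambda_{11}$, counted with multiplicity.

The first condition is the near-block-diagonal assumption of [1]. The second says that the concept spectrum is not too clustered. The nuisance spectrum is unrestricted and may overlap the concept spectrum.

In this section the learner observes $\Lambda$ and the moments $\mathbb E[xy\mid t]=\Lambda w_t$, as in Proposition 1 of [1]. Equivalently, it observes $(\Lambda,W)$. Prompts of any length can be simulated from this pair, so the lower bounds also apply to learners that observe prompts.

**Definition 1 (Minimax error).** Let $\mathcal R_\delta(T)$ be the infimum of all $\varepsilon\ge0$ for which some estimator satisfies

$$
\sup_{(\Lambda,U)\in\mathcal C}\mathbb P\big(\operatorname{dist}(\widehat U,U)>\varepsilon\big)\le\delta .
$$

For $T\ge m$, we abbreviate $k=T-m+1$ and $h=\Delta T/m$.

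### 3.2 Theoretical Analysis

Given a symmetric estimate $\widehat\Lambda$, an estimate $\widehat W$, and parameters $s,\gamma>0$, define

$$
\widehat Q=\frac s\pi\int_{\mathbb R}\Big((\widehat\Lambda-\mu I)^2+\gamma^2\widehat W\widehat W^\top+s^2I\Big)^{-1}d\mu .
\tag{1}
$$

Our estimator $\widehat U$ consists of orthonormal eigenvectors for the $r$ smallest eigenvalues of $\widehat Q$. Without the task term, (1) is the identity matrix for every $\widehat\Lambda$. The task term lowers it on the whole concept subspace, by an amount governed by

$$
\tau_\gamma(A,B)=\min_{\mu\in\mathbb R,\ \|v\|=1}\Big(\|(A-\mu I)v\|^2+\gamma^2\|B^\top v\|^2\Big)^{1/2}.
$$

This quantity is small when some approximate eigenvector of $A$ is nearly orthogonal to every task.

**Lemma 1 (Stability).** If $\|\Lambda_{12}\|\le\rho$ and $0<s\le\tau_\gamma(\Lambda_{11},B)/4$, then

$$
\operatorname{dist}(\widehat U,U)\le\frac{16}{s}\Big(\rho+\|\widehat\Lambda-\Lambda\|+\gamma\|\widehat W-W\|\Big).
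$$

**Lemma 2 (Small-ball bound).** Under Assumption 1, let $m\le T<r$ and $\gamma=h/\sqrt T$. For every $\varepsilon>0$,

$$
\mathbb P\Big(\tau_\gamma(\Lambda_{11},B)\le\varepsilon\,\frac{\Delta k}{m}\Big)\le\frac rm(K\varepsilon)^k .
$$

The next two lemmas give the converse. The first turns an approximate eigenvector that the tasks miss into an unavoidable error. The second shows how often such a vector exists.

**Lemma 3 (Indistinguishable subspaces).** Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_r)\succ0$, $\rho\ge0$ and $d\ge2r$. Partition $\{1,\dots,r\}$ into blocks $J_\ell$, and put $\mu_\ell=\min_{j\in J_\ell}\lambda_j$. There are a covariance $\Lambda$ with spectrum in $[\lambda_{\min}(A),2\lambda_{\max}(A)]$ and a prior on $U$ with the following properties.

1. Almost surely, $\Lambda_{11}=A$ and $\|\Lambda_{12}\|\le\rho$.
2. Fix any $B$, and suppose that a unit vector $v$ supported on some $J_\ell$ satisfies $B^\top v=0$. Then every estimator based on $(\Lambda,UB,B)$ has, with probability at least $1/2$,
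$$
\operatorname{dist}(\widehat U,U)\ge\frac13\min\Big\{1,\frac{\rho}{\|(A-\mu_\ell I)v\|}\Big\}.
$$

The minimum is read as $1$ when the denominator vanishes.

**Lemma 4 (Missed directions).** Let $1\le m\le T$ and $n=\max\{2m,T+1\}$, and let $G\in\mathbb R^{n\times T}$ be standard Gaussian. For every $p\in(0,1]$, with probability at least $3p/4$, there is a unit vector $v$ with $G^\top v=0$ and

$$
\|(v_{m+1},\dots,v_n)\|\le16\,p^{1/k}\,k/T .
$$

**Theorem 1 (Sharp identification rate).** Under Assumption 1, for every $0<\delta\le1/8$,

$$
\mathcal R_\delta(T)\asymp
\begin{cases}
1, & T<m,\\[4pt]
\min\Big\{1,\ \dfrac\rho\Delta\,\dfrac mk\Big(\dfrac r{m\delta}\Big)^{1/k}\Big\}, & m\le T<r,\\[8pt]
0, & T\ge r.
\end{cases}
$$

In the middle case, the estimator (1) with $(\widehat\Lambda,\widehat W)=(\Lambda,W)$ attains the rate, and its tuning does not depend on $\rho$. The lower bounds hold even if $B$ is revealed.

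**Remark 1 (Interpretation of the rate).** For $T\ge2m$, the factor $\rho m/(\Delta k)$ is of order $\rho/h$. It compares the coupling with the width of a spectral window that can hold $T$ concept eigenvalues. The factor $(r/(m\delta))^{1/k}$ accounts for the eigenvalue cluster that the random tasks cover worst. It is bounded once $k\ge\log(r/(m\delta))$. The ambient dimension does not enter.

### 3.3 Consequences for Task Complexity

Let $T^*(\varepsilon)$ be the least $T\ge1$ with $\mathcal R_{1/8}(T)\le\varepsilon$.

**(i) Separated concept eigenvalues.**

**Corollary 1.** Under Assumption 1 with $m=1$ and $\rho>0$, let $0<\varepsilon\le c$ and $x=\rho/(\varepsilon\Delta)$. Then

$$
T^*(\varepsilon)\asymp\min\Big\{r,\ 1+x+\frac{\log r}{\log(2+x^{-1}\log r)}\Big\}.
$$

**(ii) An arbitrary concept spectrum.** Fix an $r\times r$ matrix $A\succ0$. Let $m_A(u)$ be the largest number of its eigenvalues in an interval $[a,a+u)$. Define $T_A^*(\varepsilon)$ as above, with $\mathcal C$ replaced by the pairs for which $\|\Lambda_{12}\|\le\rho$ and $\Lambda_{11}$ has the spectrum of $A$.

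**Corollary 2.** If $d\ge2r\ge4$, $\rho>0$ and $0<\varepsilon\le1/4$, then

$$
\tfrac14\,m_A(\rho/\varepsilon)\le T_A^*(\varepsilon)\le K\big(m_A(\rho/\varepsilon)+\log r\big).
$$

Up to constants and an additive logarithm, the number of tasks needed is the largest number of concept eigenvalues that agree to resolution $\rho/\varepsilon$.

### 3.4 Instability of the Krylov Construction

When $r=qT$, the classical estimate of the subspace is the column span $\mathcal K$ of $[W,\Lambda W,\dots,\Lambda^{q-1}W]$.

**Proposition 1 (Exponential sensitivity).** Let $r=qT$ and $d>r$, and let $A$ be any $r\times r$ diagonal matrix with spectrum in $[1,2]$. Suppose that $K\sqrt r\,3^{-q}\le\rho\le1$. There is a pair $(\Lambda,U)$ with $\Lambda_{11}=A$ and $\|\Lambda_{12}\|=\rho$ for which, with probability at least $0.9$, $\mathcal K$ contains a unit vector at distance at least $1/2$ from $\operatorname{span}(U)$.

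With one task and evenly spaced concept eigenvalues, the Krylov estimate can thus fail at coupling of order $\sqrt r\,3^{-r}$. The estimator (1) tolerates coupling of order $r^{-2}$, and no estimator tolerates a larger order.

## 4 From Population Moments to Finite Prompts

We now remove the knowledge of $\Lambda$ and $W$. Each task supplies $M$ independent demonstrations

$$
x_{ti}\sim\mathcal N(0,\Lambda),\qquad y_{ti}=\langle w_t,x_{ti}\rangle+\xi_{ti},\qquad \xi_{ti}\sim\mathcal N(0,\sigma^2),
$$

with independent noise and $\sigma\ge0$. Write $N=MT$. Let $\mathcal R(T,M)$ be the minimax error of Definition 1 for these data, at $\delta=1/8$, over the pairs in $\mathcal C$ with $I\preceq\Lambda\preceq8I$.

**Theorem 2 (Finite-prompt rate).** Under Assumption 1, suppose that $\Delta\le m/r$, $2m+\log(r/m)\le T<r$, and $M\ge K_0d$. Then

$$
\mathcal R(T,M)\asymp\min\Bigg\{1,\ \underbrace{\frac{m\rho}{\Delta T}}_{\text{coupling}}+\underbrace{\frac m{\Delta T}\sqrt{\frac dN}}_{\text{covariance estimation}}+\underbrace{\sigma\sqrt{\frac dN}}_{\text{label noise}}\Bigg\}.
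$$

The rate is attained by (1), using the pooled sample covariance and per-task least squares.

**Prediction on unseen tasks.** For any new task $w=U\beta$, the best linear predictor based on $\widehat U^\top x$ has excess risk at most $\|\Lambda\|\,\|\beta\|^2\operatorname{dist}(\widehat U,U)^2$. This follows by using the coefficient vector $\widehat U^\top w$. Up to this approximation error, the new task is an $r$-dimensional regression, even when it is orthogonal to all $T$ observed tasks.

## 5 Conclusion

Near block diagonality, introduced in [1] to control leakage, also limits how many tasks are needed to learn the concept subspace. For $d\ge2r$ and a spread concept spectrum, Theorem 1 gives the tradeoff up to universal constants. The result is a worst case over nuisance spectra and uses operator-norm loss, so separated spectra or averaged losses may allow faster rates. We have not determined the finite-prompt rate when $M\ll d$ or $T<2m+\log(r/m)$.

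## References

1. W. Tang, X. Jiang, F. Karray, L. Hu. In-context learning operates as concept subspace learning. arXiv:2605.18830.
2. N. Tripuraneni, C. Jin, M. I. Jordan. Provable meta-learning of linear representations. ICML, 2021.
3. X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.
4. T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
5. I. S. Helland. Partial least squares regression and statistical models. *Scand. J. Statist.*, 1990.
6. R. D. Cook, I. S. Helland, Z. Su. Envelopes and partial least squares regression. *J. R. Stat. Soc. B*, 2013.
7. G. Finocchio, T. Krivobokova. An extended latent factor framework for ill-posed linear regression. arXiv:2307.08377.
8. L. Castelli. Estimation of projection operators with Gaussian noise. arXiv:2603.26850.
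9. R. A. Meyer, C. Musco, C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. arXiv:2305.02535.
10. T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, A. Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.
11. N. Shao. A structural bound for cluster robustness of randomized small-block Lanczos. arXiv:2507.10144.
12. Sharp bounds for cluster robustness of randomized small-block Lanczos methods. arXiv:2612.20030.
13. M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indag. Math.*, 1969.
14. R. Eising. Between controllable and uncontrollable. *Systems Control Lett.*, 1984.
15. L. Miller. Controllability cost of conservative systems: resolvent condition and transmutation. *J. Funct. Anal.*, 2005.
16. M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.
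17. A. Sankar, D. A. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.
18. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
19. M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## Appendix A: Proofs

### A.1 Auxiliary facts

We use four standard facts.

**(F1)** Let $C\in\mathbb R^{a\times b}$, with $a\le b$, and $g\in\mathbb R^a$ be independent and standard Gaussian. Then $g^\top(CC^\top)^{-1}g$ has the law of $\chi^2_a/\chi^2_{b-a+1}$, with independent numerator and denominator [18, Section 3.2].

**(F2)** If $g\sim\mathcal N(0,I_l)$ and $\Sigma\succ0$, then
$$
\mathbb P(g^\top\Sigma^{-1}g\le z^2)\le(ez^2/l)^{l/2}(\det\Sigma)^{1/2}.
$$
Indeed, the density of $g$ is at most $(2\pi)^{-l/2}$, and the unit ball has volume at most $(2\pi e/l)^{l/2}$.

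**(F3)** A standard Gaussian $a\times b$ matrix, with $a\ge b$, has expected norm at most $\sqrt a+\sqrt b$. With probability at least $1-2e^{-u^2/2}$, all its singular values are within $\sqrt b+u$ of $\sqrt a$ [19, Chapter 6].

**(F4)** Suppose that $n\ge4$ distributions each have KL divergence at most $\frac14\log n$ from a common reference distribution. By Fano's inequality, every test among them has average error at least $1/4$ [19, Chapter 15].

### A.2 Proof of Lemma 1

Let $a=(\rho+\|\widehat\Lambda-\Lambda\|+\gamma\|\widehat W-W\|)/s$. Since the loss is at most $1$, we may assume that $a\le1/16$.

Let $\Lambda_0$ be the block-diagonal part of $\Lambda$ in the basis $[U\ U_\perp]$, so that $\|\Lambda-\Lambda_0\|\le\rho$. Let $Q$ be the matrix (1) formed from $(\Lambda_0,W)$. It is block diagonal. Since $\int(\mu^2+s^2)^{-1}d\mu=\pi/s$, its nuisance block is the identity.

Write $\tau=\tau_\gamma(\Lambda_{11},B)$. The matrix $(\Lambda_{11}-\mu I)^2+\gamma^2BB^\top$ dominates both $(\Lambda_{11}-\mu I)^2$ and $\tau^2I$, and hence their average. Therefore

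$$
0\preceq U^\top QU\preceq\frac{2s}\pi\int\big((\Lambda_{11}-\mu I)^2+\tau^2I\big)^{-1}d\mu=\frac{2s}\tau I\preceq\frac12I .
$$

Next, put $F_\mu=[\Lambda_0-\mu I,\ \gamma W,\ sI]$ and $\widehat F_\mu=[\widehat\Lambda-\mu I,\ \gamma\widehat W,\ sI]$. We have $\|F_\mu^\top x\|\ge s\|x\|$ for all $x$, and $\|\widehat F_\mu-F_\mu\|\le as$. It follows that

$$
(1-a)^2F_\mu F_\mu^\top\preceq\widehat F_\mu\widehat F_\mu^\top\preceq(1+a)^2F_\mu F_\mu^\top .
$$

Inverting and integrating gives $(1+a)^{-2}Q\preceq\widehat Q\preceq(1-a)^{-2}Q$. Since $Q\preceq I$, we obtain $\|\widehat Q-Q\|\le4a$.

We finish with the Davis–Kahan argument. Write $\widehat Q\widehat U=\widehat UD$. Weyl's inequality gives $\|D\|\le1/2+4a\le3/4$. Because $U_\perp^\top Q=U_\perp^\top$,

$$
U_\perp^\top\widehat U(I-D)=U_\perp^\top(Q-\widehat Q)\widehat U .
$$

Hence $\operatorname{dist}(\widehat U,U)=\|U_\perp^\top\widehat U\|\le16a$. ∎

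### A.3 Proof of Lemma 2

By rotational invariance, take $\Lambda_{11}=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Steps 1–4 prove that

$$
\mathbb P(\tau_\gamma\le th)\le\frac rm\Big(\frac{K_1tT}k\Big)^k\qquad\text{for }0<t\le\frac m{16T},
\tag{2}
$$

with $K_1\ge1$. Step 5 removes the restriction on $t$.

**Step 1: localization.** For $a\in(\Delta/2)\mathbb Z$, let

$$
J_a=\{j:\lambda_j\in[a-\Delta/2,\,a+\Delta/2)\},\qquad n_a=|J_a|.
$$

Then $n_a\le m$ and $\sum_an_a=2r$. Let $D_a$ be diagonal, with entry $0$ for $j\in J_a$ and entry $|\lambda_j-a|/(2h)$ otherwise.

For $R\ge\Delta/2$, the interval $[a-R,a+R]$ contains at most $4mR/\Delta$ eigenvalues. The $i$-th smallest nonzero entry $d_i$ of $D_a$ therefore satisfies

$$
d_i\ge\frac{\max\{i,m\}}{8T}.
\tag{3}
$$

Every real $\mu$ is within $\Delta/4$ of some grid point $a$, and then $(\Lambda_{11}-\mu I)^2\succeq h^2D_a^2$. Thus $\tau_\gamma\le th$ implies that one of the events

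$$
E_a=\{\lambda_{\min}(H_a)\le t^2\},\qquad H_a=D_a^2+BB^\top/T,
$$

occurs. On $E_a$, let $u$ be a bottom unit eigenvector of $H_a$. By (3) and $t\le m/(16T)$, its restriction to $J_a$ has squared norm at least $3/4$. In particular, $E_a$ is empty if $n_a=0$.

**Step 2: a random test vector.** Fix $a$ with $n=n_a\ge1$, drop the subscript, and put $l=T-n+1\ge k$. The matrix $H$ is almost surely invertible because $n\le T$.

Let $x$ be uniform on the unit sphere of $\mathbb R^J$, independently of $B$. A squared coordinate of $x$ has the law of $g^2/(g^2+\chi^2_{n-1})$, with $g$ standard normal. This ratio is at least $l/(2T)$ when $g^2\ge l$ and $\chi^2_{n-1}\le2(n-1)$. These two events hold together with probability at least $\frac12\sqrt{2/\pi}\,e^{-2l}\ge e^{-3l}$.

On $E$ we have $x^\top H^{-1}x\ge\langle x,u\rangle^2/t^2$. Moreover, the law of $H$ is invariant under orthogonal transformations of $\mathbb R^J$. For a fixed $j\in J$, it follows that

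$$
\mathbb P(E)\le e^{3l}\,\mathbb P\big(1/(H^{-1})_{jj}\le z^2\big),\qquad z^2=3Tt^2/l .
\tag{4}
$$

**Step 3: a determinant bound.** We have $1/(H^{-1})_{jj}=\min\{v^\top Hv:v_j=1\}$. Minimizing over the other $n-1$ coordinates in $J$ projects $B^\top v$ onto the orthogonal complement of the corresponding rows of $B$. This complement has dimension $l$.

Condition on those $n-1$ rows. The projection $b$ of row $j$, and the projections $g_i$ of the rows outside $J$, are independent standard Gaussian vectors in $\mathbb R^l$. Hence

$$
\frac1{(H^{-1})_{jj}}=\min_v\Big\{\sum_id_i^2v_i^2+\frac1T\Big\|b+\sum_iv_ig_i\Big\|^2\Big\}=b^\top\Sigma^{-1}b,\qquad
\Sigma=TI_l+\sum_i\frac{g_ig_i^\top}{d_i^2}.
$$

Sylvester's identity and Hadamard's inequality give $\det(\Sigma/T)\le\prod_i\big(1+\|g_i\|^2/(Td_i^2)\big)$. By independence and (3),

$$
\mathbb E\det(\Sigma/T)\le\prod_{i\ge1}\Big(1+\frac{64\,lT}{\max\{i,m\}^2}\Big)\le e^{256l}.
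$$

The last inequality has two cases.

- If $T\le2m$, use $1+y\le e^y$ and $\sum_i\max\{i,m\}^{-2}\le2/m$.
- If $T>2m$, then $T\le2l$. Use $\prod_i(1+y^2/i^2)=\sinh(\pi y)/(\pi y)\le e^{\pi y}$ with $y=\sqrt{128}\,l$.

Combining (4), (F2) and Jensen's inequality gives

$$
\mathbb P(E)\le e^{3l}(ez^2/l)^{l/2}\,T^{l/2}e^{128l}=(KtT/l)^l .
$$

**Step 4: summation.** Put $K_1=2K$. If $KtT/k>1/2$, then (2) is trivial. Otherwise, since $l=k+m-n_a$,

$$
\mathbb P(E_a)\le2^{-(m-n_a)}(KtT/k)^k\le\frac{n_a}m(KtT/k)^k\qquad(n_a\ge1).
$$

Summing over $a$ and using $\sum_an_a=2r$ proves (2).

**Step 5: larger scales.** Put $t=\varepsilon k/T$, so that $th=\varepsilon\Delta k/m$. We may assume that $\varepsilon\le1/(64K_1)$, since otherwise the lemma is trivial for a large enough constant. If $t\le m/(16T)$, apply (2).

Otherwise, let $q=\lceil16\varepsilon k/m\rceil$. The spectral condition also holds with $(m',\Delta')=(qm,q\Delta)$, and this change leaves $h$ and $\gamma$ fixed. We have

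$$
16\varepsilon k\le m'\le32\varepsilon k\le k/2,\qquad k'=T-m'+1\in[(1-32\varepsilon)k,\ k].
$$

Thus (2) applies with $m'$ and $k'\ge k/2$, and gives

$$
\mathbb P(\tau_\gamma\le th)\le\frac rm(2K_1\varepsilon)^{k'}\le\frac rm(2K_1\varepsilon)^k\,\varepsilon^{-32\varepsilon k}\le\frac rm(2e^{12}K_1\varepsilon)^k .
$$

The last step uses $\varepsilon^{-\varepsilon}\le e^{1/e}$. ∎

### A.4 Proof of Lemma 3

**Construction.** Choose orthonormal vectors $e_1,\dots,e_r,f_1,\dots,f_r$ in $\mathbb R^d$. For $j\in J_\ell$, define $\theta_j\in[0,\pi/4]$ by

$$
\tan\theta_j=\min\{1,\ \rho/(\lambda_j-\mu_\ell)\},
$$

with $\theta_j=\pi/4$ if $\lambda_j=\mu_\ell$. Set

$$
\Lambda f_j=\mu_\ell f_j,\qquad
\Lambda e_j=\Big(\mu_\ell+\frac{\lambda_j-\mu_\ell}{\cos^2\theta_j}\Big)e_j,\qquad
u_j=\cos\theta_j\,e_j+\sin\theta_j\,f_j .
$$

Let $\Lambda$ act as $\lambda_{\min}(A)I$ on the remaining directions. Its spectrum then lies in the stated range.

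Put $U_0=[u_1,\dots,u_r]$. Direct calculation gives $U_0^\top\Lambda U_0=A$. The residuals $\Lambda u_j-\lambda_ju_j$ are mutually orthogonal, and their norms are $(\lambda_j-\mu_\ell)\tan\theta_j\le\rho$. Hence the coupling is at most $\rho$.

Let $\mathcal G$ be the product of the orthogonal groups of the spaces $\operatorname{span}\{f_j:j\in J_\ell\}$, acting trivially on their joint complement. Every element of $\mathcal G$ commutes with $\Lambda$. The prior $U=OU_0$, with $O$ Haar distributed on $\mathcal G$, therefore has the first property.

**A reflection that fixes the tasks.** Fix $B$ and $v$ as in the statement. We may assume that the claimed bound is positive, so that $\theta_j>0$ on the support of $v$. Define

$$
\nu=\sum_{j:\,v_j\ne0}\frac{v_j}{\sin\theta_j}f_j,\qquad R=I-\frac{2\nu\nu^\top}{\|\nu\|^2}\in\mathcal G .
$$

Then $U_0^\top\nu=v$. Consequently $\nu^\top U_0B=0$ and $RU_0B=U_0B$.

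Let $\kappa=\min\{1,\rho/\|(A-\mu_\ell I)v\|\}$. From $\sin^{-2}\theta_j=1+\cot^2\theta_j$ we get $2\le\|\nu\|^2\le2+\kappa^{-2}\le3\kappa^{-2}$. Therefore

$$
\operatorname{dist}(RU_0,U_0)=\|(I-U_0U_0^\top)RU_0\|=\frac{2\sqrt{\|\nu\|^2-1}}{\|\nu\|^2}\ge\frac{\sqrt2}{\|\nu\|}\ge\sqrt{\frac23}\,\kappa>\frac23\kappa .
$$

For every $O$, the frames $OU_0$ and $ORU_0$ give the same observation. Any estimate is at distance at least $\kappa/3$ from one of them. Since $O$ and $OR$ have the same law, the second property follows. ∎

### A.5 Proof of Lemma 4

Let $b_1,\dots,b_n$ be the rows of $G$. Let $C$ have rows $b_2,\dots,b_m$, and let $S$ be their span. Almost surely, $\dim S^\perp=k\le n-m$.

We construct an unnormalized null vector $v=(1,v'',v')$, with $v''\in\mathbb R^{m-1}$ and $v'\in\mathbb R^{n-m}$. First choose $v'$ of minimum norm such that

$$
y=b_1+\sum_{j>m}v_jb_j\in S .
$$

Conditionally on $C$, this choice depends only on the $S^\perp$-components of the other rows. By (F1), $\|v'\|^2\sim\chi^2_k/\chi^2_{n-T}$, independently of $C$.

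Given $C$ and those components, $y$ is an isotropic Gaussian vector in $S$ with variance $1+\|v'\|^2$. Choose $v''$ with $C^\top v''=-y$, so that $G^\top v=0$. Conditionally,

$$
v''/\sqrt{1+\|v'\|^2}\sim\mathcal N\big(0,(CC^\top)^{-1}\big).
$$

By (F1), the squared norm of this vector has law $\chi^2_{m-1}/\chi^2_{k+1}$, and it is independent of $\|v'\|$. It follows that

$$
\frac{\|v'\|^2}{\|v\|^2}=XY,\qquad X\sim\operatorname{Beta}\Big(\frac k2,\frac{n-T}2\Big),\qquad Y\sim\operatorname{Beta}\Big(\frac{k+1}2,\frac{m-1}2\Big),
$$

with $X$ and $Y$ independent, and $Y=1$ if $m=1$. The means are $\mathbb EX=k/(n-m+1)$ and $\mathbb EY=(k+1)/(T+1)$. Both are at most $2k/T$.

We claim that, for $0<z\le1$,

$$
\mathbb P(X\le8z\,\mathbb EX)\ge\tfrac78z^{k/2}.
\tag{5}
$$

If $n-T\ge2$, the density of $X$ divided by $x^{k/2-1}$ is nonincreasing on $(0,\infty)$. Hence $\mathbb P(X\le zx)\ge z^{k/2}\,\mathbb P(X\le x)$, and Markov's inequality gives (5).

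If $n-T=1$, then $8\,\mathbb EX\ge4$, and the density is at least $x^{k/2-1}/\pi$ on $(0,1)$. In this case,

$$
\mathbb P(X\le4z)\ge\min\Big\{1,\frac{2^{k+1}}{\pi k}z^{k/2}\Big\}\ge z^{k/2}.
$$

Finally, take $z=p^{2/k}$ in (5) and use $\mathbb P(Y\le8\,\mathbb EY)\ge7/8$. With probability at least $(7/8)^2p\ge3p/4$, we obtain $XY\le256\,p^{2/k}k^2/T^2$. ∎

### A.6 Proof of Theorem 1

**The outer cases.** If $T\ge r$, the columns of $W$ span the concept subspace almost surely.

If $T<m$, apply Lemma 3 with one block and $\lambda_j=1+\Delta\lfloor(j-1)/m\rfloor$. Some unit vector supported on the first $m$ coordinates satisfies $B^\top v=0$, and $(A-I)v=0$. Hence $1/3\le\mathcal R_\delta(T)\le1$.

**Upper bound for $m\le T<r$.** With $K$ from Lemma 2, take

$$
\gamma=\frac h{\sqrt T},\qquad s=\frac{\Delta k}{4Km}\Big(\frac{m\delta}r\Big)^{1/k}.
$$

Lemma 2 gives $\tau_\gamma\ge4s$ with probability at least $1-\delta$. On this event, Lemma 1 bounds the error by $\min\{1,16\rho/s\}$.

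**Lower bound for $m\le T<r$.** Let $n=\max\{2m,T+1\}$, so that $n\le\min\{r,2T\}$. Split the coordinates into $L=\lfloor r/n\rfloor$ blocks of size $n$ and at most one shorter block. Give the $j$-th coordinate of block $\ell$ the eigenvalue

$$
\mu_\ell+\Delta\lfloor(j-1)/m\rfloor,\qquad\mu_\ell=1+(\ell-1)\Delta\lceil n/m\rceil .
\tag{6}
$$

All eigenvalues lie on a grid of spacing $\Delta$ and have multiplicity at most $m$. The prior of Lemma 3 is therefore supported on $\mathcal C$. Draw $B$ independently of this prior.

Put $p=8\delta/L\le1$, and apply Lemma 4 to the rows of $B$ in each full block. The blocks are independent, so at least one succeeds with probability at least $1-e^{-6\delta}\ge4\delta$.

Within a full block, $A-\mu_\ell I$ vanishes on the first $m$ coordinates and is at most $2\Delta T/m$ on the others. The vector from a successful block thus satisfies

$$
\|(A-\mu_\ell I)v\|\le32\,p^{1/k}\,\Delta k/m .
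$$

Since $T\le km$, we have $L\ge r/(4T)\ge r/(4km)$. Hence $p^{1/k}\le(32km\delta/r)^{1/k}\le32(m\delta/r)^{1/k}$.

By Lemma 3, with probability at least $2\delta$ under the prior, every estimator has error at least

$$
\frac13\min\Big\{1,\ \frac1{1024}\,\frac\rho\Delta\,\frac mk\Big(\frac r{m\delta}\Big)^{1/k}\Big\}.
$$

The supremum over $\mathcal C$ is at least the prior average, which proves the lower bound. ∎

### A.7 Proofs of Corollaries 1 and 2

**Corollary 1.** Put $L=\log(8r)$. By Theorem 1, for $T<r$ and small enough $\varepsilon$, the condition $Te^{-L/T}\ge Kx$ is sufficient and the condition $Te^{-L/T}\ge cx$ is necessary.

The increasing function $t\mapsto te^{-L/t}$ equals $x$ at $t=L/\omega(L/x)$, where $\omega$ is the inverse of $u\mapsto ue^u$. Since $\omega(y)\asymp\min\{y,\log(2+y)\}$, this value is of order $x+L/\log(2+L/x)$. Its order is unchanged when $x$ or $L$ is multiplied by a constant. Rounding up to an integer and truncating at $r$ gives the claim. ∎

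**Corollary 2.** For the upper bound, take $\Delta=\rho/\varepsilon$, $m=m_A(\Delta)$ and $T=\lceil K_1(m+\log r)\rceil$, with $K_1$ large. If $T\ge r$, recovery is exact. Otherwise $m\le r/2$ and $k\ge\log(8r)$, so Theorem 1 bounds the error by $K\varepsilon m/k\le\varepsilon$.

For the lower bound, suppose that $T<m_A(\rho/\varepsilon)/4\le m_A(\rho/(4\varepsilon))$. Take $A$ diagonal. In Lemma 3, let one block consist of $T+1$ eigenvalues in an interval of length $\rho/(4\varepsilon)$. For every $B$, this block supports a unit vector with $B^\top v=0$ and $\|(A-\mu_\ell I)v\|\le\rho/(4\varepsilon)$. The error is therefore at least $4\varepsilon/3$ with probability at least $1/2$. ∎

### A.8 Proof of Proposition 1

Let $U$ consist of the first $r$ coordinate vectors. Start from $A\oplus[4]\oplus I_{d-r-1}$, and obtain $\Lambda$ by placing $\rho$ in positions $(1,r+1)$ and $(r+1,1)$.

The coupled $2\times2$ block has top eigenvalue $\lambda_+\in[4,9/2]$. All other eigenvalues of $\Lambda$ lie in $[1/2,2]$. The top eigenvector is $\phi=\sin\theta\,e_1+\cos\theta\,e_{r+1}$, where $\tan\theta=\rho/(\lambda_+-A_{11})$. In particular, $\rho/4\le\sin\theta\le1/2$.

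Consider $y=(\Lambda-I)^{q-1}w_1\in\mathcal K$. Its component along $\phi$ has size at least $3^{q-1}\rho|B_{11}|/4$. Its component orthogonal to $\phi$ has norm at most $\|\beta_1\|$.

With probability at least $0.9$, we have $|B_{11}|\ge1/20$ and $\|\beta_1\|\le5\sqrt r$. For large $K$, the first component is then at least four times the second. The distance from $y/\|y\|$ to $\operatorname{span}(U)$ is thus at least $(\sqrt3/2-1/4)/\sqrt{17/16}>1/2$. ∎

### A.9 Proof of Theorem 2

**Upper bound.** The hypotheses give $k\ge T/2$ and $k\ge\log(r/m)$. With $\gamma=h/\sqrt T$, Lemma 2 shows that $\tau_\gamma\ge ch$ with probability at least $15/16$.

Let $X_t\in\mathbb R^{M\times d}$ be the design of task $t$. Since $T<d$ and $M\ge K_0d$, (F3) and a union bound give, with probability at least $31/32$,

$$
\|\widehat\Lambda-\Lambda\|\le K\sqrt{d/N},\qquad X_t^\top X_t\succeq(M/4)I\quad\text{for all }t .
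$$

Condition on such designs. The columns of $\widehat W-W$ are independent centered Gaussian vectors with covariances at most $(4\sigma^2/M)I$. Adding independent Gaussian columns makes the covariances equal to this bound, and by Jensen's inequality it cannot decrease the expected norm. By (F3) and Markov's inequality, $\|\widehat W-W\|\le K\sigma\sqrt{d/M}$ with conditional probability at least $31/32$.

Lemma 1 with $s=ch/4$ now gives, with probability at least $7/8$,

$$
\operatorname{dist}(\widehat U,U)\le K\Big(\frac{\rho+\sqrt{d/N}}h+\sigma\sqrt{\frac dN}\Big).
$$

**The coupling term.** The eigenvalues in (6) lie between $1$ and $1+3\Delta r/m\le4$. The covariance from Lemma 3 thus satisfies $I\preceq\Lambda\preceq8I$. Since prompts can be simulated from $(\Lambda,W)$, Appendix A.6 gives $\mathcal R(T,M)\ge c\min\{1,\rho/h\}$.

**The sampling terms.** Let $A=\operatorname{diag}(1+\Delta\lfloor(j-1)/m\rfloor)_{j\le r}$ and $\Lambda_0=A\oplus I_{d-r}$, so that $I\preceq\Lambda_0\preceq2I$. Let $U_0$ consist of the first $r$ coordinate vectors. Use the prior

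$$
(\Lambda,U)=(O\Lambda_0O^\top,\ OU_0),
$$

where $O$ is Haar distributed on $O(d)$ and independent of $B$. Every pair in this prior has zero coupling.

We have $d-r\ge r\ge3$. A volumetric packing of the unit ball of $\mathbb R^{d-r-1}$, lifted to a hemisphere, gives a set $\mathcal E$ of $2^{d-r-1}\ge4$ unit vectors orthogonal to $U_0$, with pairwise distances at least $1/2$. In particular, $\log|\mathcal E|\ge cd$.

Fix $\theta\in(0,\pi/4]$ and a unit vector $v\in\mathbb R^r$, which may depend on $B$. For $e\in\mathcal E$, let $R_e$ rotate $U_0v$ toward $e$ by the angle $\theta$ and fix the orthogonal complement of their plane. Then

$$
R_eU_0=U_0+a_ev^\top,\qquad\|a_e\|\le\theta .
$$

For $e\ne e'$, the two rotated copies of $U_0v$ are at distance at least $\frac12\sin\theta$ and form an angle of at most $\pi/2$. Hence $\operatorname{dist}(R_eU_0,R_{e'}U_0)\ge\sin\theta/(2\sqrt2)\ge\theta/4$.

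Conditionally on $B$, generate $O$ as $O'R_e$, with $O'$ Haar distributed and $e$ independent and uniform on $\mathcal E$. This does not change the joint law of $(O,B)$. Reveal $B$ and $O'$, and undo the rotation $O'$. What remains is a test among the laws $P_e$ with covariance $\Lambda_e=R_e\Lambda_0R_e^\top$ and tasks $R_eU_0B$. Let $P_0$ be the law with covariance $\Lambda_0$ and tasks $U_0B$.

Since $\Lambda_e-I=(U_0+a_ev^\top)(A-I)(U_0+a_ev^\top)^\top$, we have

$$
\|\Lambda_e-\Lambda_0\|_F\le2\theta\|(A-I)v\| .
$$

For centered Gaussians whose covariances both dominate $I$, the symmetrized KL divergence is at most half the squared Frobenius distance between the covariances. The chain rule and $\|\Lambda_e\|\le2$ therefore give

$$
\operatorname{KL}(P_e\|P_0)\le2N\theta^2\|(A-I)v\|^2+\frac{M\theta^2}{\sigma^2}\|B^\top v\|^2 .
\tag{7}
$$

The last term is absent when $B^\top v=0$, including when $\sigma=0$. If (7) is at most $\frac14\log|\mathcal E|$, then (F4) gives error at least $\theta/8$ with conditional probability at least $1/4$. We apply this twice.

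- Choose $v$ supported on the first $T+1$ coordinates with $B^\top v=0$. Then $\|(A-I)v\|\le h$, so we may take $\theta=c\min\{1,h^{-1}\sqrt{d/N}\}$.
- If $\sigma>0$, choose $v$ to be the first coordinate vector. Then $(A-I)v=0$, and $\|B^\top v\|^2\le4T$ with probability at least $3/4$. On that event we may take $\theta=c\min\{1,\sigma\sqrt{d/N}\}$.

In both cases the failure probability is at least $3/16>1/8$. The largest of the three lower bounds is comparable to the stated rate. ∎
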